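# The Two Sample Sizes of Sparse Structural Change Detection in Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural change detection asks whether two Ising models, observed through $n_1$ and $n_2$ samples, have the same graph. For $p$ nodes, degree at most $d$, and couplings of magnitude in $[\alpha,\beta]$, the known lower bounds concern only $\min(n_1,n_2)$. They have been read as showing that even a one-edge change is as costly to detect as a graph is to learn. We ask how large *each* dataset must be when at most $s$ couplings change. For $\beta\ge2\alpha$ we answer this for every $s$, up to factors polynomial in $d$, $1/\alpha$ and $e^\beta$. The larger dataset always needs $e^{4\beta d}\log p$ samples, the cost of learning the whole graph, even if a single coupling changes and its location and increment are known. The smaller needs $e^{2\beta d}\log p$ samples if $s=1$, an additional $e^{4\beta d}$ if $s=2,3$, and $e^{4\beta d}\log p$ if $s\ge4$. Both datasets can have the smaller order $e^{2\beta d}\log p$ exactly when $s\le2$ and $\beta<2\alpha$, or $s=3$ and $\beta<3\alpha/2$. Finally, if the null is that nothing changed, a fixed pattern of changed edges is detectable at the smaller order exactly when each of its components is a tree or has a single cycle, of odd length.

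## 1 Introduction

An Ising model is a law on $\{\pm1\}^p$ specified by a vector $\theta$ of pairwise couplings. The non-zero couplings form its network structure $G(\theta)$. Recovering this graph from samples is the *structure learning* problem. For bounded degree and bounded couplings, its cost is logarithmic in $p$ and exponential in $\beta d$ [SW12, VMLC16].

In *structural change detection*, one has samples from two models and must decide whether $G(\theta_1)=G(\theta_2)$. The case of most interest is that of a sparse difference $\theta_2-\theta_1$, where one hopes to do much better than learning both graphs. Gangrade, Nazer and Saligrama [GNS17] showed that, even for a one-edge change, the smaller dataset needs about $e^{2\beta d}\log p$ samples.

In this paper we ask what is required of the *larger* dataset, and determine the region of feasible pairs $(n_1,n_2)$. Throughout, put
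$$A:=e^{2\beta d}.$$
The answer involves both $A$ and $A^2$, for the following reason. In a strongly coupled model, most samples are locally in a ground state. A given spin is flipped with probability about $1/A$, and the frequency of this event reveals only the weighted degree of the node. An individual coupling is revealed when both its endpoints flip, which has probability about $1/A^2$. A change of at most three edges must alter some weighted degree, so it can be *noticed* at the first scale. Deciding whether it created an edge or merely reweighted one generally requires the second scale, and for one of the two datasets it requires a factor $\log p$ as well.

### 1.1 Comparison to Prior Work

The bounds of [GNS17], and the bounds for sparse changes in its sequel [GNS20], have order $A\log p$ up to polynomial factors. Both papers compare them with an upper bound of that order for structure learning [SW12, Thm. 3(a)], and infer that sparse change detection is about as hard as learning. We find that these lower bounds have the right order for the smaller dataset when $s=1$, but that learning costs a further factor $A$. In particular, our results contradict that upper bound; see §3.3. For $\beta\geq 2\alpha$ and $s\le3$, the comparison with learning is valid for the larger dataset and fails for the smaller one.

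Direct change estimators [FB16, Liu+17] have guarantees of the form $\mathrm{poly}(s)\log p$ under conditions on the underlying laws. Our tests need no such conditions. One guarantee in [Liu+17] asks for one sample size to be the square of the other. That is a sufficient condition for a particular estimator, whereas the asymmetry found here applies to every test.

Our main lower bound hides the neighbours of the tested pair among many decoys. Ren, Sun, Zhang and Zhou [RSZZ15] used this idea for one entry of a Gaussian precision matrix. The new difficulty is to make the true neighbours resemble the decoys at the scale $1/A^2$. We also use the clique ensembles and lifting of [GNS17], a disagreement argument in the style of [Ber93], and a two-spin version of the interaction screening statistic [VMLC16].

*Organisation:* §2 defines the problems, §3 states and discusses the results, and §4 proves them. Two technical lemmas are proved in the appendices.

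*Notation:* $n_{\min}$ and $n_{\max}$ are the smaller and larger of $n_1,n_2$. We write $f\lesssim g$ if $f\le Ce^{C\beta}g$ for an absolute constant $C$. In particular, $\alpha\le\beta\lesssim1$. In statements, $\kappa=Ce^{C\beta}$ for a sufficiently large absolute $C$, so $\kappa$ is a constant when $\beta\le1$. In Theorem 3 and the lemmas used for it, constants may depend on the pattern $H$. The unit vector at the pair $\{u,v\}$ is $e_{uv}$, and $x^u$ is the configuration $x$ with spin $u$ flipped.

## 2 Definitions and Problem Statement

### 2.1 Ising Models

For $W\in\mathbb R^{\binom p2}$ and $x\in\{\pm1\}^p$, let
$$W(x)=\sum_{u<v}W_{uv}x_ux_v,\qquad D_u(W,x)=x_u\sum_vW_{uv}x_v .$$
Then $W(x)-W(x^u)=2D_u(W,x)$. The Ising model with parameter $\theta$ is $P_\theta(x)\propto e^{\theta(x)}$. The class $\mathcal I_{p,d}(\alpha,\beta)$ consists of the models whose graph has maximum degree at most $d$ and whose non-zero couplings satisfy $\alpha\le|\theta_{uv}|\le\beta$. We assume throughout that $d\ge4$ and $p\ge(d+1)^2$.

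A vector $W$ is *balanced* if $\sum_vW_{uv}=0$ for every $u$. A graph is *independent* if it supports no non-zero balanced vector.

### 2.2 The Change Detection Problem

We observe $n_1$ samples from $P_1=P_{\theta_1}$ and $n_2$ samples from $P_2=P_{\theta_2}$, all independent, with both models in $\mathcal I_{p,d}(\alpha,\beta)$. Write $\Delta=\theta_2-\theta_1$, and call the pair *$s$-sparse* if $\|\Delta\|_0\le s$. The *$s$-sparse problem* is to test
$$H_0:G(\theta_1)=G(\theta_2)\qquad\text{against}\qquad H_1:G(\theta_1)\ne G(\theta_2)$$
over $s$-sparse pairs. This is the problem of [GNS17] with a sparsity promise. Note that the null allows couplings to be reweighted.

For a graph $H$ with at least one edge, the *$H$-pattern problem* has the null $\theta_1=\theta_2$. Its alternative is that $G(\theta_1)\neq G(\theta_2)$ and that $\Delta$ is supported within some copy of $H$, whose location is unknown.

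The risk of a test is the sum of its two worst-case error probabilities. A problem is *solvable* with $(n_1,n_2)$ samples if some test has risk at most $1/4$.

## 3 Theorem Statements and Nature of Results

### 3.1 Sparse Changes

**Theorem 1a.** *Let $\beta\ge2\alpha$. If the $s$-sparse problem is solvable, then*

1. $n_{\min}\ge A\log p/(\kappa\alpha^2)$;
2. $n_{\max}\ge A^2/(\kappa\alpha^2)$, *and the same holds for $n_{\min}$ if $s\ge2$;*
3. $n_{\min}\ge A^2\log p/(\kappa\alpha^2)$ *if $s\ge4$;*
4. $n_{\max}\ge A^2\log p/(\kappa d^3)$, *provided $\beta d\ge C\log d$.*

*Parts 1 and 3 hold for all $\alpha\le\beta$. Part 4 holds even if the tester knows that $\Delta=\alpha e_{12}$.*

**Theorem 1b.** *Let $\alpha\le\beta$ and $n_{\max}\ge\kappa\alpha^{-2}d^3A^2\log(pA/\alpha)$. The $s$-sparse problem is solvable if*
$$n_{\min}\ge\frac{\kappa}{\alpha^2}\times\begin{cases}A\log p,&s=1,\\ A\log p+A^2\log(d\beta/\alpha),&s=2,3,\\ dA^2\log(pA/\alpha),&s\ge4.\end{cases}$$

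If $\beta d<C\log d$, then $A$ is polynomial in $d$, and part 1 can stand in for part 4. Hence for all $\beta\ge2\alpha$ the feasible region is as follows, up to factors polynomial in $d,1/\alpha,e^\beta$ that do not depend on $p$.

| Changed couplings | Smaller dataset | Larger dataset |
|---|---|---|
| $s=1$ | $A\log p$ | $A^2\log p$ |
| $s=2,3$ | $A\log p+A^2$ | $A^2\log p$ |
| $s\ge4$ | $A^2\log p$ | $A^2\log p$ |

*Proof sketch:* Parts 1–3 of Theorem 1a use changes inside a clique, where balanced changes are invisible to single flips. For part 4, the tested pair is attached to one of many rigid clusters, each of which flips as a whole with probability about $A^{-2}$. These flips drag the pair along and exactly imitate an edge between its nodes. The imitation can be exposed only by finding the cluster. For Theorem 1b, the larger dataset is used to learn its model, and the smaller one to refute every explanation of the data by a reweighting.

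When the range of couplings is narrow, the size of a change shows whether it is structural. Let $\rho_1=\rho_2=2$ and $\rho_3=3/2$.

**Theorem 2.** *Let $s\le3$. If $\beta<\rho_s\alpha$, the $s$-sparse problem is solvable whenever*
$$n_{\min}\ge\frac{\kappa A\log p}{(\rho_s\alpha-\beta)^2}.$$
*If $\beta\ge\rho_s\alpha$, solvability requires $n_{\max}\ge A^2/(\kappa\alpha^2)$, and for $s=2,3$ it requires the same of $n_{\min}$.*

### 3.2 Patterns of Change

**Theorem 3.** *Let $H$ have at most $d$ nodes. Put $k=1$ if every component of $H$ is a tree or has exactly one cycle, of odd length, and put $k=2$ otherwise. For all $\alpha\le\beta$, the $H$-pattern problem is solvable if $n_{\min}\ge\kappa A^k\alpha^{-2}\log p$, and is not solvable if $n_{\min}<\kappa^{-1}A^k\alpha^{-2}\log p$.*

### 3.3 Remarks, and comparison with structure learning bounds

1. For bounded $\beta$, Theorem 3 is sharp up to constants at every temperature. The same is true of $n_{\min}$ for $s=1$ in Theorem 1.

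2. The shape of a change matters more than its size. Every fixed forest and every odd cycle has exponent $2\beta d$, while a 4-cycle has exponent $4\beta d$.

3. Lemma 7 learns the graph from $O(\alpha^{-2}dA^2\log(pA/\alpha))$ samples. So $A^2\log p$ is also the cost of structure learning, up to polynomial factors. The proof of Theorem 1a(4) shows that testing *one prespecified edge* in one model already has this cost.

4. Theorem 3(a) of [SW12] asserts that, for known weights, $O(dA\log p/\sinh^2(\alpha/2))$ samples suffice for structure learning. A version of it appears as [GNS20, Thm. 2]. These statements cannot hold as written. For $\alpha=\beta=1$, the ensemble proving Theorem 1a(3) consists of ferromagnets with all weights equal to $1$, and requires $\Omega(e^{4d}\log p)$ samples. We therefore prove the learning bound that we need, without trying to optimise it. The lower bounds of these papers are unaffected.

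## 4 Proofs

We first develop the common tools, and then prove the simpler results. Theorem 1a(4) needs a separate construction and comes last.

### 4.1 Lower Bounding Technique

The problems are symmetric in the two datasets. To bound $n_{\min}$, we may thus reveal $\theta_1$ and take $n_2=n_{\min}$.

Let $\mu,\mu'$ be models on $d+1$ nodes, and let $\chi=\chi^2(\mu'\|\mu)$. Any test between them on $n$ samples has risk at least $1-\frac12\sqrt{(1+\chi)^n-1}$. Risk $1/4$ therefore requires
$$n\ge1/\chi.\tag{1}$$
As in [GNS17, §4.4.2], we may instead test $r=\lfloor p/(d+1)\rfloor$ disjoint copies of $\mu$ against the mixture in which a uniformly chosen copy becomes $\mu'$. The $n$-sample $\chi^2$-divergence is then $((1+\chi)^n-1)/r$. Since $r+1\ge\sqrt p$, risk $1/4$ requires
$$n\ge\log p/(2\chi).\tag{2}$$

Fix a set $U$ of $m\le d$ nodes, with $m$ bounded, and a core of $N=d+1-m$ further nodes. A *clique model* has weight $\beta$ on every pair that meets the core, and arbitrary admissible weights inside $U$. We specify it by the latter weights.

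**Lemma 4.** *Let two clique models $\mu,\mu'$ differ by $W$, with $\|W\|_\infty\le2\alpha$. Then $\chi^2(\mu'\|\mu)\lesssim\alpha^2/A$. If $W$ is balanced, then $\chi^2(\mu'\|\mu)\lesssim\alpha^2/A^2$.*

*Proof.* Let $S$ be the sum of the core spins. Let $\mathbb E_0$ refer to the core alone, with law $e^{\beta S^2/2}/Z_0$. The entropy of this law is at most $N\log2$, so
$$\tfrac12\beta N^2\le\log Z_0\le\tfrac12\beta N\,\mathbb E_0|S|+N\log2 .$$
Thus $\beta(N-\mathbb E_0|S|)\le2\log2$. Jensen's inequality gives $\mathbb E_0\cosh(\beta mS)\ge\frac124^{-m}e^{\beta mN}$.

Let $x\in\{\pm1\}^U$ have $j\le m/2$ minority spins. Its marginal weight is $\mathbb E_0\cosh(\beta(m-2j)S)\le e^{\beta(m-2j)N}$, times the factor contributed by the edges inside $U$. Comparing with the all-plus configuration gives $\mu(X_U=x)\lesssim A^{-j}$.

The likelihood ratio is proportional to $e^f$, where $f(x)=W(x)-W(\mathbf 1)$ satisfies $|f|\le 2m^2\alpha$. Therefore
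$$\chi^2\le\frac{\mathbb E_\mu(e^f-1)^2}{(\mathbb E_\mu e^f)^2}\lesssim\alpha^2\mu(f\ne0).$$
Finally, $f$ vanishes when $j=0$. If $W$ is balanced, it also vanishes when $j=1$. ∎

The next lemma describes the classical even-cycle matroid [Doo73].

**Lemma 5.** *A graph is independent if and only if each component is a tree or has exactly one cycle, of odd length. Otherwise it supports a balanced vector with entries in $\{0,\pm1,\pm2\}$, at least one of which is $\pm1$.*

*Proof.* A balanced vector vanishes on a pendant edge. After such edges are repeatedly removed, it must alternate in sign around any component that is a cycle, so it vanishes on an odd one.

Any other connected graph contains an even cycle, or two odd cycles with at most one common node. Walk around the even cycle. In the second case, walk around one cycle, along a shortest connecting path, around the other cycle, and back. Adding $+1$ and $-1$ alternately along this even closed walk gives the vector. ∎

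In particular, graphs with at most three edges are independent, and so are all four-edge graphs except the 4-cycle. If $W$ is supported on an independent graph of bounded size, then injectivity, applied to $(W_{uv}x_ux_v)$, gives
$$\|W\|_\infty\lesssim\max_u|D_u(W,x)|\quad\text{for every }x.\tag{3}$$

### 4.2 Upper Bounding Technique

Here $s$ is bounded. Let $\hat P_i$ be the empirical laws. The Chernoff bound gives
$$\mathbb P\Big(\big|\hat P_i(E)^{1/2}-P_i(E)^{1/2}\big|>t\Big)\le2e^{-n_it^2}.$$
Put $\varepsilon=C\sqrt{\log p/n_{\min}}$. Say that a pair $(\theta_1',\theta_2')$ *fits* if
$$\big|\hat P_i(E)^{1/2}-P_{\theta'_i}(E)^{1/2}\big|\le\varepsilon$$
for $i=1,2$ and every event $E$ that specifies at most $4s$ spins. By a union bound, the true pair fits with probability at least $0.99$. In the analysis of each test we work on this event.

**Lemma 6.** *Suppose that the true pair and another $s$-sparse pair, with difference $\Delta'$, both fit. Let $W=\Delta-\Delta'$. Then*

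1. $\mathbb E_{P_2}|D_u(W,X)|\lesssim\varepsilon\sqrt A$ *for every $u$;*
2. $\max_u|D_u(W,x)|\lesssim\varepsilon\sqrt A$ *for some $x$;*
3. $\|W\|_\infty\lesssim\varepsilon A$.

*Proof.* Let $U$ be the set of endpoints of the edges in the supports of $\Delta$ and $\Delta'$. Then $|U|\le4s$. We work with marginals on $U$, for which $P_2(x)/P_1(x)\propto e^{\Delta(x)}$. Hence, for $u\in U$,
$$2D_u(\Delta,x)=\log\frac{P_2(x)P_1(x^u)}{P_1(x)P_2(x^u)},$$
and the same identity holds for the primed pair.

Flipping one spin changes a probability by a factor at most $A$, and $P_1\gtrsim P_2$. So all four probabilities above are $\gtrsim P_2(x)/A$. Their square roots agree with the primed ones to relative error $\lesssim\varepsilon\sqrt{A/P_2(x)}$. If these relative errors are all below $1/2$, taking logarithms gives
$$|D_u(W,x)|\lesssim\varepsilon\sqrt{A/P_2(x)}.\tag{4}$$
Otherwise (4) holds because $|D_u(W,x)|\le4s\beta\lesssim1$.

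Averaging (4) over $x$ proves part 1. Choosing $x$ with $P_2(x)\ge2^{-4s}$ proves part 2. For this $x$, apply (4) also at $x^v$, and use $D_u(W,x)-D_u(W,x^v)=2W_{uv}x_ux_v$. This proves part 3. ∎

The following is proved in Appendix A.

**Lemma 7.** *For $0<\zeta\le\beta$, the parameter of any model in $\mathcal I_{p,d}(\alpha,\beta)$ can be estimated to entrywise error $\zeta$, with probability $0.99$, from $O(\zeta^{-2}dA^2\log(pA/\zeta))$ samples.*

### 4.3 Proofs of Theorem 3 and Theorem 1a(1)–(3)

For the upper bound in Theorem 3, take $s=|E(H)|$, and accept the null if some pair $(\theta',\theta')$ fits. If we accept under the alternative, Lemma 6 applies with $W=\Delta$ and $\|W\|_\infty\ge\alpha$. It gives $\alpha\lesssim\varepsilon A$ in general. For independent $H$ it gives $\alpha\lesssim\varepsilon\sqrt A$, by (3). The stated sample sizes exclude these inequalities.

For the lower bounds, first add one edge of weight $\alpha$ to the clique model with no edges inside $U$. Lemma 4 and (2) give $n_{\min}\gtrsim A\alpha^{-2}\log p$. This proves Theorem 1a(1) and the case $k=1$ of Theorem 3.

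If $H$ is not independent, take $U=V(H)$, and let $W$ be $\alpha$ times the vector from Lemma 5. Let $\theta_1=-W/2$ on the entries where $|W|=2\alpha$, and $\theta_1=0$ elsewhere in $U$. Put $\theta_2=\theta_1+W$. Both models are admissible, and their graphs differ. Lemma 4 and (2) now give $n_{\min}\gtrsim A^2\alpha^{-2}\log p$.

For the remaining bounds take $U=\{1,2,3,4\}$ and
$$M_1=e_{12}+e_{34},\qquad M_2=e_{13}+e_{24},\qquad M_3=e_{14}+e_{23}.$$
The difference of any two of these is balanced. Applying (2) to $\theta_1=\alpha M_1$ and $\theta_2=\alpha M_2$ proves Theorem 1a(3).

For Theorem 1a(2) with $s=1$, take $\Delta=\alpha e_{12}$. Let $\theta_1=\alpha M_1$ under the null and $\theta_1=\alpha M_2$ under the alternative. For each dataset, the two hypotheses differ by a balanced vector. The argument for (1) gives $n_1+n_2\gtrsim A^2/\alpha^2$.

For $s\ge2$, take $\theta_1=\alpha M_1+2\alpha M_2$. Let $\Delta=-\alpha M_2$ under the null and $\Delta=-\alpha M_1$ under the alternative. Then (1) gives $n_{\min}\gtrsim A^2/\alpha^2$. ∎

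### 4.4 Proof of Theorem 2

The lower bounds for $s\le2$ were just proved. For $s=3$ and $\beta\ge3\alpha/2$, take
$$\theta_1=\alpha(M_1+e_{13})+\tfrac32\alpha(e_{24}+M_3).$$
Let $\Delta=-\frac\alpha2(e_{24}+M_3)$ under the null, and $\Delta=-\alpha M_1+\frac\alpha2e_{13}$ under the alternative. The two choices differ by a balanced vector, so Lemma 4 and (1) apply.

The upper bound uses a combinatorial fact.

**Lemma 8.** *Suppose that $\Delta,\Delta'$ each have at most $s$ non-zero entries, and that $\Delta-\Delta'$ is balanced. Then each entry of $\Delta$ is a signed sum of at most one entry of $\Delta'$ if $s\le2$, and of at most two if $s=3$.*

*Proof.* Let $F$ be the support of $W=\Delta-\Delta'$. Only edges $e\in F\cap\operatorname{supp}\Delta$ need attention. If $s\le2$, then $F$ is a 4-cycle on which $|W|$ is constant, and the two supports are disjoint. The claim follows.

If $s=3$, then $F$ has no leaf and at most six edges. The possibilities are a cycle, two disjoint triangles, two triangles sharing a node, $K_{2,3}$, $K_4$, or a 4-cycle or 5-cycle with a chord. Odd cycles and disjoint triangles are independent. In the last two graphs, the balanced vectors are supported on a 4-cycle. Two cases remain.

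- *$F$ is a 4-cycle, a 6-cycle, or two triangles sharing a node.* Then $|W|$ is constant on $F$. Some $f\in F$ lies outside $\operatorname{supp}\Delta$, and so $\Delta_e=\Delta'_e\pm\Delta'_f$.
- *$F$ is $K_{2,3}$ or $K_4$.* Then the two supports are disjoint triples. The edges form three pairs, namely the paths between the nodes of degree three in $K_{2,3}$, or the perfect matchings of $K_4$. On each pair $|W|$ is constant, and one of these three values is the sum of the other two. Either $\operatorname{supp}\Delta'$ contains the partner of $e$, or it meets both other pairs. The claim follows in each case. ∎

The test accepts the null if some $s$-sparse null pair fits. Suppose that it accepts under the alternative, and take $x$ from Lemma 6(2). Multiply the entries of $\Delta$ and $\Delta'$ by $x_ux_v$, which preserves their magnitudes. The row sums of their difference are now $\lesssim\varepsilon\sqrt A$. There are finitely many support patterns up to isomorphism. We can therefore make the difference exactly balanced by perturbing entries by $\lesssim\varepsilon\sqrt A$, without enlarging either support. Lemma 8 then applies.

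Before the perturbation, some entry of $\Delta$ has magnitude in $[\alpha,\beta]$. All entries of the reweighting $\Delta'$ have magnitude in $[0,\beta-\alpha]\cup[2\alpha,2\beta]$. These two sets are at distance $2\alpha-\beta$. A signed sum of two entries of $\Delta'$ has magnitude at most $2\beta-2\alpha$ or at least $3\alpha-\beta$. For $s=3$, it is thus at distance at least $3\alpha-2\beta$ from $[\alpha,\beta]$.

In both cases $\rho_s\alpha-\beta\lesssim\varepsilon\sqrt A$, which the stated sample size excludes. ∎

### 4.5 Proof of Theorem 1b

For $s\ge4$, learn both graphs by Lemma 7.

Now let $s\le3$ and $n_1\ge n_2$. Put $\zeta=\alpha/(C_1e^{C_1\beta})$, where $C_1$ is large relative to the implied constants below. Taking $\kappa$ large ensures that $\varepsilon\sqrt A\le\zeta$. Apply Lemma 7 to the first dataset with accuracy $\zeta/d$, and delete entries of magnitude below $\alpha/2$. With probability $0.99$, the result $\hat\theta$ has graph $G(\theta_1)$, and each row of $\hat\theta-\theta_1$ has $\ell_1$-norm at most $\zeta$.

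A *candidate* is an $s$-sparse pair $(\theta_1',\theta_2')$ that fits, has both graphs equal to $G(\hat\theta)$, and satisfies $\|\theta_1'-\hat\theta\|_\infty\le\zeta$. Under the null, the true pair is a candidate. Under the alternative, consider an edge $e$ that was added or deleted. For every candidate, $W=\Delta-\Delta'$ satisfies
$$|W_e|\ge\alpha-2\zeta\ge\alpha/2.\tag{5}$$

For $s=1$, accept if a candidate exists. Here $W$ has at most two non-zero entries. Lemma 6(2) and (3) give $\|W\|_\infty\lesssim\zeta$, contradicting (5). So there is no candidate under the alternative.

For $s=2,3$ we add a check. Given a candidate, round $\Delta'$ towards zero to multiples of $\zeta$, and add the result to $\hat\theta$ to obtain $w$. For $f=\{u,v\}\in\operatorname{supp}\Delta'$, define
$$T_{f,w}(x)=\frac{x_ux_v}{P_w(x_u,x_v\mid x_{\rm rest})}.$$
Accept if some candidate has $|\mathbb E_{\hat P_2}T_{f,w}|\le\sqrt{\alpha\zeta}$ for all $f\in\operatorname{supp}\Delta'$.

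*The mean.* Let $V=\theta_2-w$. Each row of $V-W$ has $\ell_1$-norm at most $4\zeta$. Given $x_{\rm rest}$, let $R(x_u,x_v)$ be the ratio of the conditional laws under $P_2$ and $P_w$. It is proportional to $e^{V(x)}$, and lies between $e^{-C\beta}$ and $e^{C\beta}$.

Let $x$ be the most likely completion of $x_{\rm rest}$ under $P_2$, and write $D_u=D_u(V,x)$. Summing over the four completions gives
$$\mathbb E_{P_2}[T_{f,w}\mid x_{\rm rest}]=x_ux_vR(x_u,x_v)\Big(1-e^{-2D_u}-e^{-2D_v}+e^{-2D_u-2D_v+4V_fx_ux_v}\Big).$$
Up to an error $\lesssim|D_u|+|D_v|$, this equals $x_ux_vR(x_u,x_v)(e^{4V_fx_ux_v}-1)$. The latter has the sign of $V_f$, and its magnitude is comparable to $|V_f|$. The completion $x$ has conditional probability at least $1/4$, so Lemma 6(1) bounds the expected error by $\lesssim\zeta$. Therefore
$$|\mathbb E_{P_2}T_{f,w}|\lesssim|W_f|+\zeta,\qquad |W_f|\lesssim|\mathbb E_{P_2}T_{f,w}|+\zeta.\tag{6}$$

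*The fluctuations.* We have $|T_{f,w}|\lesssim A^2$ and $\mathbb E_{P_2}T_{f,w}^2\lesssim A^2$. Condition on the first dataset, and consider only edges $f$ of $G(\theta_1)$ that meet an endpoint of the true change $\Delta$. There are at most $6d$ of these. For each, $T_{f,w}$ depends only on the rounded entries on the at most $2d$ edges meeting $f$. So there are at most $6d(Cd\beta/\zeta)^3$ possible statistics.

By Bernstein's inequality and the assumed bound on $n_2$, with probability $0.99$ all their empirical means are within $\zeta$ of their true means.

*The decision.* Under the null, the true pair has $W=0$ and passes the check by (6).

Under the alternative, take any candidate, and take $x$ from Lemma 6(2). Apply (3) to the restriction of $W$ to the independent graph $\operatorname{supp}\Delta$. With (5), this gives
$$\alpha\lesssim\zeta+\max\{|W_f|:f\in\operatorname{supp}\Delta',\ f\text{ meets an endpoint of }\Delta\}.$$
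So one of these edges has $|W_f|\gtrsim\alpha$. By (6), its empirical statistic has magnitude $\gtrsim\alpha$, which exceeds $\sqrt{\alpha\zeta}$. Every candidate therefore fails. ∎

### 4.6 Proof of Theorem 1a(4)

If $d$ is bounded, then $A\lesssim1$, and the two-point bound of §4.3 handles bounded $\log p$; we treat the dependence on $p$ in this case at the end of the proof. Until then, assume that $d$ and $\beta d/\log d$ exceed a large absolute constant.

If $p<A^{40}$, then $\log p\lesssim d$, and the two-point bound $n_1+n_2\gtrsim A^2/\alpha^2$ suffices. That ensemble also has $\Delta=\alpha e_{12}$. So assume that $p\ge A^{40}$.

#### 4.6.1 A background of decoys

Set $k=d-4$, $m=\lfloor(d-1)/3\rfloor$ and $r=2\lfloor p/(10d)\rfloor$. Then $r\ge\sqrt p\ge A^{20}$.

There is an absolute $\gamma\in(0,3]$ such that cubic graphs with Laplacian spectral gap at least $\gamma$ exist on every even number of nodes from four onwards. This follows from the expansion of random cubic graphs [Bol88] and Cheeger's inequality. Take such a graph on $12r$ nodes. Replace each node by $m$ nodes and each edge by $K_{m,m}$, with all weights $\beta$. Call the result the *backbone*. It has $N=12rm$ nodes, degree at most $d-1$, and spectral gap at least $\gamma m$. Hence its edge boundaries satisfy
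$$|\partial\Gamma|\ge\gamma m|\Gamma|/2\qquad\text{whenever }|\Gamma|\le N/2.\tag{7}$$

Add *clusters* $U_1,\dots,U_r$ of $k$ nodes each. Cluster $c$ is a complete graph with a Hamiltonian cycle $O_c$ removed, and has weights $\beta$. Join each of its nodes to three backbone nodes with weight $\tau_c\in[\beta/2,\beta]$, using every backbone node at most once. This is possible because $N\ge3kr$. Together with the tested nodes $1$ and $2$, the construction uses at most $5rd\le p$ nodes. Any others stay isolated and are ignored.

Let $\sigma$ be the majority sign of the backbone, with ties decided by one fixed backbone spin. In every zero-field model, $\sigma(X)$ is a fair coin independent of $\sigma(X)X$. We may therefore replace every model by its law conditioned on $\sigma=+1$. Let $\mu$ be this conditioned law for the backbone and clusters.

**Lemma 9.** *The following hold for all choices of the $\tau_c$.*

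1. *The marginal of $\mu$ on $U_c$ is proportional to*
$$\varphi_c(\xi)\exp\Big(\beta\sum_{uv\in E(U_c)}\xi_u\xi_v+3\tau_c\sum_u\xi_u\Big),\qquad\tfrac12\le\varphi_c\le2 .$$
2. *There are numbers $\delta_{cc'}\ge0$, with $\sum_{c'\ne c}\delta_{cc'}\le2$ for each $c$, such that $|\mathrm{Cov}_\mu(F,F')|\le\delta_{cc'}$ for all $[0,1]$-valued functions $F$ of $X_{U_c}$ and $F'$ of $X_{U_{c'}}$.*

The proof is in Appendix B.

#### 4.6.2 Imitating an edge

To *activate* cluster $c$, choose $t_c\in[\beta/2,\beta]$. Join nodes $1$ and $2$ to all of $U_c$ with weight $t_c$, and put weight $-t_c$ on the cycle $O_c$. The negative edges keep the weighted degrees of the cluster unchanged. Put weight $\lambda$ on the pair $\{1,2\}$.

Let $\lambda_c=\alpha$ for $c\le r/2$ and $\lambda_c=0$ otherwise. Define $P_1^c$ and $P_2^c$ by activating only cluster $c$, with $\lambda=\lambda_c$ and $\lambda=\lambda_c+\alpha$ respectively. All degrees are at most $d$, and all weights are admissible because $\beta\ge2\alpha$. These pairs satisfy the null for $c\le r/2$ and the alternative for $c>r/2$.

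Write $x=(x_1,x_2)$, let $z$ be the background configuration, and let $\xi=z_{U_c}$. Then
$$P^c_\ell(x,z)=\pi^c_\ell(x)\,\mu(z)\,L_c(x,\xi),\qquad\ell=1,2,\tag{8}$$
where $\pi_\ell^c$ is the marginal law of $x$, and
$$L_c(x,\xi)=\frac{e^{h(x,\xi)}}{\mathbb E_\mu e^{h(x,\cdot)}},\qquad h(x,\xi)=t_c(x_1+x_2)\sum_u\xi_u-t_c\sum_{uv\in O_c}\xi_u\xi_v .$$
We will choose the weights so that $\pi_\ell^c$ does not depend on $c$.

Drop the subscript $c$. Suppose that $x$ has $i$ minus spins and $\xi$ has $j$. Put $j^*=\min(j,k-j)$, and let $b\le2j^*$ be the number of edges of $O_c$ whose spins disagree. By Lemma 9(1), the probability of $(x,\xi)$ is proportional to $\varphi(\xi)$ times
$$\exp\Big(\lambda(x_1x_2-1)-2\beta j(k-j)+2(\beta+t)b-6\tau j-2t\big[(2-i)j+i(k-j)\big]\Big).\tag{9}$$
Put $y=e^{-2tk}$ and $q=e^{-6\tau k}$. Apart from the factor involving $\lambda$, expression (9) equals $y^i$ at $j=0$ and $qy^{2-i}$ at $j=k$.

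The last two terms in the exponent are affine in $j$, with slope at most $10\beta$ in magnitude. So (9) is at most its value at the nearer of $j=0$ and $j=k$, multiplied by
$$e^{-2\beta j^*(k-j^*)+18\beta j^*}\le e^{-\beta j^*(k-18)}.\tag{10}$$
Since $ke^{-\beta(k-18)}\le1/2$, the total weight of $x$ is between $1/2$ and $4$ times $e^{\lambda(x_1x_2-1)}(y^i+qy^{2-i})$. With $M=16e^{2\beta}$, it follows that
$$\frac yM\le\frac{\pi_1^c(+,-)}{\pi_1^c(+,+)}\le My,\qquad\frac{y^2+q}M\le\frac{\pi_1^c(-,-)}{\pi_1^c(+,+)}\le M(y^2+q).\tag{11}$$

Put $\eta=e^{-2\beta k}\lesssim1/A$. Let each pair $(y_c,q_c)$ range over
$$[\eta,M^2\eta]\times[\eta^2,2M^6\eta^2].$$
The corresponding $t_c,\tau_c$ lie in $[\beta/2,\beta]$, because $2M^6\le e^{\beta k}$. By (11), the first ratio is at most $M\eta$ at the lower endpoint for $y_c$, and at least $M\eta$ at the upper endpoint. Likewise, the second ratio is at most $2M^5\eta^2$ at the lower endpoint for $q_c$, and at least that value at the upper endpoint. These statements hold whatever the other parameters are.

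The Poincaré–Miranda theorem [Kul97] states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each coordinate is non-positive on the corresponding lower face and non-negative on the upper face. Applied in dimension $2r$, it gives weights for which the two ratios equal $M\eta$ and $2M^5\eta^2$ for every $c$.

Fix these weights. Since $\pi_1^c(+,-)=\pi_1^c(-,+)$, all the $\pi_1^c$ equal one law $\pi_1$. All the $\pi_2^c$ then equal the law $\pi_2\propto\pi_1e^{\alpha x_1x_2}$.

#### 4.6.3 A likelihood ratio bound

We claim that
$$L_c\le A^3,\qquad\mathbb E_{P^c_\ell}(\log L_c)^+\lesssim d^3/A^2.\tag{12}$$
The first bound follows from $|h|\le3\beta k$.

For the second, first consider $i+j\le1$. When $i=0$,
$$h=tk-t\sum_{uv\in O_c}(1-\xi_u)(1-\xi_v).$$
This is constant on $\{j\le1\}$, so there $L_c\le1/\mu(j\le1)$. When $i=1$, the configuration with $j=0$ minimises $h$, so there $L_c\le1$. Consequently,
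$$(\log L_c)^+\le-\log\mu(j\le1)+6\beta d\,\mathbf 1\{i+j\ge2\}.$$

We bound the probability of $i+j\ge2$ using (9) and (10). The all-plus configuration has weight at least $1/2$. The other weights are as follows.

- Configurations with $j>k/2$ have total weight $\lesssim q\lesssim\eta^2$.
- For each $j\le4$, the total weight is $\lesssim\eta^i(k\eta)^j$. This is at most $k^2\eta^2$ when $i+j\ge2$.
- Configurations with $5\le j\le k/2$ have total weight $\lesssim k^5e^{-5\beta k}\le\eta^2$.

Thus $P^c_\ell(i+j\ge2)\lesssim d^2/A^2$. The same computation with $t=\lambda=i=0$ gives $\mu(j\ge2)\lesssim d^2/A^2$ and $\mu(j=0)\ge1/16$. Hence $-\log\mu(j\le1)\lesssim d^2/A^2$, and (12) follows.

#### 4.6.4 Finishing Up

Let $n=n_1+n_2$, and suppose that $n\le A^2\log r/(Ce^{C\beta}d^3)$ for a large $C$. Define
$$Q=(\pi_1\otimes\mu)^{\otimes n_1}\otimes(\pi_2\otimes\mu)^{\otimes n_2}.$$
By (8), the likelihood ratio of the $c$th pair with respect to $Q$ is the product $\Lambda_c$ of $L_c$ over all $n$ samples. Put $\tilde\Lambda_c=\Lambda_c\mathbf 1\{\Lambda_c\le r^{1/4}\}$. Markov's inequality and (12), applied under the $c$th pair, give $\mathbb E_Q\tilde\Lambda_c\ge0.99$.

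For each $x$, the function $L_c(x,\cdot)$ has $\mu$-mean one. If $c\ne c'$ and $\delta_{cc'}\le r^{-1/2}$, Lemma 9(2) gives
$$\mathbb E_Q\tilde\Lambda_c\tilde\Lambda_{c'}\le(1+A^6r^{-1/2})^n\le\exp(r^{-1/10}\log r).$$
For each $c$, there are at most $2\sqrt r+1$ other indices $c'$, counting $c$ itself. For these we use $\mathbb E_Q\tilde\Lambda_c\tilde\Lambda_{c'}\le r^{1/4}$.

Let $\bar\Lambda$ be the average of $\tilde\Lambda_c$ over either half of the indices. Since $r$ is large, $\mathbb E_Q\bar\Lambda^2\le1.01$, and so $\mathbb E_Q(\bar\Lambda-1)^2\le0.03$. Both the null mixture and the alternative mixture are therefore within total variation $\frac12(\sqrt{0.03}+0.01)<0.1$ of $Q$. Every test has risk at least $0.8$. As $r\ge\sqrt p$, this proves the bound for large $d$.

It remains to treat bounded $d$, where $A\lesssim1$ and we need $n\gtrsim\log p$. For each $c\ge3$, let $P_1^c$ have just the edges $\{1,c\}$ and $\{2,c\}$ with weight $t$, and the pair $\{1,2\}$ with weight $\lambda$. Summing out spin $c$ gives an effective coupling $\lambda+\frac12\log\cosh2t$ between nodes $1$ and $2$.

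This single confounder does not always imitate an edge exactly, so use instead two confounders $c,c'$, taken from disjoint pairs of otherwise isolated nodes, whenever needed as follows. For the unrestricted $s$-sparse problem no imitation is required: part 1 already gives $n_{\min}\gtrsim A\alpha^{-2}\log p\gtrsim A^2\log p$. For the assertion with known $\Delta$, the hypothesis $\beta d\ge C\log d$ lets us take $\beta$ larger than any fixed constant when $d$ is bounded. Then $t\mapsto\frac12\log\cosh2t$ maps $[\alpha,\beta]$ onto an interval $I$, and reversing the sign of one of the two edges negates its value. Two confounders with opposite signs realise every effective coupling in $I-I$, and $|I|\ge\beta-\alpha-\frac12\log2\ge\alpha/2$ for large $\beta$. Choose weights that give effective coupling $\alpha/2$ with $\lambda=0$, and weights that give $-\alpha/2$ with $\lambda=\alpha$. Nodes $1$ and $2$ have degree at most three, and their joint law is the same under both hypotheses, in each dataset.

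Take as reference this joint law, with all other spins independent and uniform. The likelihood ratios for disjoint confounder pairs are uncorrelated, and each is at most $4^n$. There are at least $(p-3)/2$ such pairs. Each mixture thus has $\chi^2$-divergence at most $2\cdot4^n/(p-3)$ from the reference, which forces $n\gtrsim\log p$. ∎

## 5 Discussion

For $\beta\ge2\alpha$, sparse structural change detection always needs one dataset large enough to learn a graph. It needs two such datasets only from four changed couplings onwards. Some questions remain.

1. Our bounds on $n_{\max}$ differ by polynomial factors in $d$ and $1/\alpha$. We also do not determine whether $n_{\max}$ must be of order $A^2\log p$ when $s=3$ and $3/2\le\beta/\alpha<2$. In that window, Theorem 2 gives only $A^2/\alpha^2$, in addition to the bound of order $A\log p$.

2. The tests search over all models that fit the data. We make no claim about their running time, and it would be useful to attain the same regions efficiently.

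3. The constants in Theorem 3 depend on $H$. When a long odd cycle changes, the resulting change in signed degrees can move between nodes from sample to sample. The cost for patterns that grow with $d$ is open.

## A Proof of Lemma 7

We use the standard Hellinger analysis of maximum likelihood [WS95]. Fix a node $u$, and let $\theta_u$ be the corresponding row of $\theta$. For $w\in[-\beta,\beta]^{p-1}$ with at most $d$ non-zero entries, put
$$q_w(x)=\big(1+e^{-2x_u\,w\cdot x_{-u}}\big)^{-1}.$$
Maximise the product of $q_w$ over the $n$ samples. Round the maximiser towards zero to a grid of spacing $1/(dn)$. Since $\log q_w$ is 2-Lipschitz in the $\ell_1$-norm, the rounded point has likelihood ratio at least $e^{-2}$ against $\theta_u$. There are at most $(p(2\beta dn+1))^d$ grid points.

The function $\psi(t)=\arcsin\big((1+e^{-2t})^{-1/2}\big)$ has derivative $1/(2\cosh t)$. This is at least $1/(2\sqrt A)$ for $|t|\le\beta d$. Therefore
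$$1-\mathbb E\sqrt{q_w/q_{\theta_u}}=\mathbb E\big[1-\cos\big(\psi(w\cdot X_{-u})-\psi(\theta_u\cdot X_{-u})\big)\big]\ge\frac{\mathbb E\big((w-\theta_u)\cdot X_{-u}\big)^2}{12A}.$$
Each spin has conditional variance at least $1/A$ given the others. So the right side is at least $\|w-\theta_u\|_\infty^2/(12A^2)$.

By Markov's inequality, a grid point at distance at least $\zeta$ from $\theta_u$ has likelihood ratio at least $e^{-2}$ with probability at most $e^{1-n\zeta^2/(12A^2)}$. Take a union bound over grid points and nodes, with $n=\lceil C\zeta^{-2}dA^2\log(pA/\zeta)\rceil$. ∎

## B Proof of Lemma 9

**A Peierls bound.** Put $\nu=d^{-2}e^{-2\beta}$. We first show that, under $\mu$ or the corresponding law with one cluster removed, every set $J$ of backbone nodes satisfies
$$\mathbb P(\text{all spins in }J\text{ are minus})\le\nu^{|J|}.\tag{13}$$
Let $\Gamma$ be the union of the components of the backbone's minus set that meet $J$. Since $\sigma=+1$, we have $|\Gamma|\le N/2$, and flipping $\Gamma$ to plus preserves $\sigma$. Each backbone node has at most one edge to a cluster. By (7), the flip multiplies the weight by at least $e^{\beta(\gamma m-2)|\Gamma|}$.

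Exploring from $J$ shows that there are at most $\binom{gd}{g-|J|}\le(ed)^g$ possible sets $\Gamma$ of size $g$. Our assumptions give $ed\,e^{-\beta(\gamma m-2)}\le\nu/2$. Summing over $g\ge|J|$ proves (13).

**Part 1.** Let $Y_u$ count the minus spins among the three backbone neighbours of $u\in U_c$. Summing out all other nodes gives the stated form, with
$$\varphi_c(\xi)=\mathbb E\exp\Big(-2\tau_c\sum_u\xi_uY_u\Big),$$
where the expectation is taken with $U_c$ removed. By (13),
$$\tfrac12\le1-3k\nu\le\varphi_c(\xi)\le(1+e^{2\beta}\nu)^{3k}\le2 .$$

**Part 2.** Draw $Z,Z'$ independently from $\mu$, and let $\mathcal D$ be the set of nodes where they differ. Let $\mathcal C$ consist of $U_c$ and all nodes reachable from it through nodes of $\mathcal D$. Exchange $Z$ and $Z'$ on $\mathcal C$. This is an involution. It preserves the product of the Gibbs weights, because the configurations agree on the outer boundary of $\mathcal C$.

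Call a pair *good* if $\mathcal C$ misses $U_{c'}$ and both exchanged configurations still have $\sigma=+1$. The exchange preserves the set of good pairs. On this set it reverses the sign of $(F(Z)-F(Z'))(F'(Z)-F'(Z'))$, whose overall expectation is twice the covariance. We may thus take $\delta_{cc'}$ to be the probability that the pair is not good.

The exchange can alter $\sigma$ only if one configuration has at least $N/4$ minus spins in the backbone. By (13), this has probability at most $2\cdot2^N\nu^{N/4}\le1/r$.

If $\mathcal C$ meets $U_{c'}$, there is a sequence of distinct backbone nodes in $\mathcal D$ whose first node is attached to $U_c$ and whose last is attached to $U_{c'}$. Consecutive nodes in it are adjacent or attached to the same cluster. At most $(4d)^\ell$ such sequences of length $\ell$ start at $U_c$, and each determines $c'$. By (13), each lies in $\mathcal D$ with probability at most $(2\nu)^\ell$. Hence
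$$\sum_{c'\ne c}\delta_{cc'}\le1+\sum_{\ell\ge1}(8d\nu)^\ell\le2 .\qquad∎$$

## References

[Ber93] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics* 152, 1993.

[Bol88] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 1988.

[Doo73] M. Doob. An interrelation between line graphs, eigenvalues, and matroids. *Journal of Combinatorial Theory B* 15, 1973.

[FB16] F. Fazayeli and A. Banerjee. Generalized direct change estimation in Ising model structure. *ICML*, 2016.

[GNS17] A. Gangrade, B. Nazer and V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366, 2017.

[GNS20] A. Gangrade, B. Nazer and V. Saligrama. Limits on testing structural changes in Ising models. *NeurIPS*, 2020. arXiv:2011.03678.

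[Kul97] W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 1997.

[Liu+17] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Annals of Statistics* 45, 2017.

[RSZZ15] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* 43, 2015.

[SW12] N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory* 58, 2012. Theorem numbers follow arXiv:0905.2639.

[VMLC16] M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[WS95] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics* 23, 1995.
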